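# Nash Equilibrium Seeking Over Switching Unbalanced Digraphs: A Logarithmic Coupling Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**: With a large proportional gain and an imbalance compensator, consensus-based gradient play solves every strongly monotone game over a fixed strongly connected digraph. We ask which games it still solves when unbalanced digraphs switch. Measuring the coupling among $N$ players by the Euclidean Lipschitz constant of the best-response map, we prove that the threshold has exact order $1/\log N$. Below it, every gain gives exponential convergence over every uniformly jointly strongly connected network, even for nonlinear games. Above it, there are a quadratic game and a network, complete at every instant, on which every gain leads to divergence, with or without the compensator. Diagonal dominance guarantees only a coupling of order $N^{-1/2}$.

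## 1 Introduction

In a game played over a network, an agent usually cannot observe all the decisions that enter its cost. A standard remedy lets each agent estimate the whole decision profile, average this estimate with its neighbors, and descend its own partial gradient. Gadjov and Pavel [2] proved exponential convergence of this rule for strongly monotone games over sufficiently well connected undirected graphs.

Tang, Yi, Zhang and Liu [1] extended the rule to all fixed strongly connected digraphs by two devices. A proportional gain makes up for weak connectivity, and an estimator of the left null vector of the Laplacian makes up for imbalance. Bianchi and Grammatico gave discrete-time results for fixed unbalanced digraphs [3] and for switching balanced ones [4]. In each setting, making consensus fast enough relative to the gradient step handles every strongly monotone game.

Less is known when switching and imbalance occur together. Imbalance can prevent convergence to the equilibrium in subnetwork zero-sum games [5], and a discrete-time scheme with time-varying row-stochastic weights is studied in [6]. Network-independent tuning is obtained in [7] under diagonal dominance. This is also the classical condition for asynchronous iterations [8, 9], where symmetric and nearly symmetric linear problems are covered as well [10]. If the best-response map is $\varepsilon$-Lipschitz in the Euclidean norm, diagonal dominance is guaranteed only for $\varepsilon<1/\sqrt{N-1}$.

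This paper asks how much coupling the two devices of [1] can handle once the digraph switches. We show that the critical coupling satisfies
$$\frac{1}{1000\ln(16N)}\le \varepsilon_N^*\le\frac{\pi+o(1)}{\ln N},$$
and that the critical condition number is $1+\Theta(1/\log^2N)$. Below the lower bound neither device is needed, and above the upper bound neither prevents divergence. The lower bound is the main contribution. To our knowledge, it is new even for the Gauss–Seidel iteration with an arbitrary update order.

The proof follows the estimates backward along a random walk and counts their jumps. Jump counts come from martingale theory [11, 12]. Decomposing a path into step functions at a logarithmic cost goes back to Rademacher and Menshov, and a version close to ours appears in [13]. The counterexample uses the logarithmic growth of triangular truncation, whose effect on cyclic relaxation is known [14, 15].

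Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves the results, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Convex analysis

Let $N\ge2$ and $\mathcal N=\{1,\dots,N\}$. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $\operatorname{spr}$ for the spectral radius. A map $F$ is $\mu$-strongly monotone if $(x-y)^\top(F(x)-F(y))\ge\mu\|x-y\|^2$ for all $x,y$. Lipschitz constants refer to the Euclidean norm. Throughout,
$$\theta=\frac1{\ln(16N)},\qquad q=2+2\theta,\qquad \underline\varepsilon_N=\frac{\theta}{1000}.$$

### 2.2 Graph theory

A *network* is a matrix $\mathcal A(t)=[a_{ij}(t)]$ of bounded, nonnegative, piecewise continuous weights with $a_{ii}=0$. Agent $i$ hears agent $j$ when $a_{ij}(t)>0$. The Laplacian is $L(t)=\operatorname{diag}(\mathcal A(t)\mathbf 1)-\mathcal A(t)$. The network is *uniformly jointly strongly connected* if there are $T_0,a_0>0$ such that, for every $t$, the pairs with $\int_t^{t+T_0}a_{ij}\ge a_0$ form a strongly connected digraph.

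For $\alpha>0$, the transition matrix $\Psi(t,s)$ of $\dot x=-\alpha L(t)x$ is row-stochastic. If $D$ bounds the diagonal of $\alpha L(t)$, then entrywise
$$\Psi(t,s)\ge e^{-D(t-s)}\Big(I+\alpha\int_s^t\mathcal A\Big).$$
Under uniform joint strong connectivity, multiplying $N$ of these bounds gives a constant $\beta>0$ with
$$\Psi_{ij}(t+NT_0,t)\ge\beta\quad\text{for all }i,j,t. \tag{1}$$

### 2.3 Jumps of random sequences

Fix a finite probability space with a filtration $(\mathcal F_s)_{s\in\mathbb Z}$ that is trivial for $s\le0$. A *process* is an adapted $\mathbb R^N$-valued sequence that vanishes for $s<0$ and for all large $s$. With suprema over all finite sequences $\rho_0\le\dots\le\rho_M$ of integer-valued stopping times, put
$$V(f)=\sup\Big(\mathbb E\sum_i\|f(\rho_{i+1})-f(\rho_i)\|^2\Big)^{1/2},$$
$$\mathsf n_\lambda(f)=\sup\mathbb E\,\#\{i:\|f(\rho_{i+1})-f(\rho_i)\|>\lambda\}.$$
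We measure a process by the finite, homogeneous quantity
$$[f]=\sup_{\lambda>0}\lambda\,\mathsf n_\lambda(f)^{1/q}.$$
The following properties hold.

- **(P1)** $V$ is subadditive, and $\mathsf n_\lambda(f)\le V(f)^2/\lambda^2$.
- **(P2)** $\|f(0)\|\le[f]$. If $T$ is $\varepsilon$-Lipschitz and $T(0)=0$, then $[T(f)]\le\varepsilon[f]$.
- **(P3)** $[f1_{[0,n]}]\le[f]$ for every $n$.
- **(P4)** $[f+g]\le\sqrt2([f]+[g])$.

The first two follow from the definitions. For (P3), replace every stopping time, when it exceeds $n$, by a fixed later time beyond the support of $f$. For (P4), split $\lambda$ in the ratio $[f]:[g]$, which gives $\mathsf n_\lambda(f+g)\le2(([f]+[g])/\lambda)^q$.

We also use Doob's inequality, $\mathbb E\sup_s\mathbb E[\,|y|\mid\mathcal F_s]^2\le4\mathbb Ey^2$.

## 3 Problem formulation

Agent $i$ chooses $z_i\in\mathbb R$ to minimize $J_i(z_i,z_{-i})$. The pseudogradient $F$ has components $F_i=\partial J_i/\partial z_i$.

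**Assumption 1.** Each $J_i$ is twice continuously differentiable, and $F$ is $\mu$-strongly monotone and $l$-Lipschitz with $\mu>0$.

**Assumption 2.** The network is uniformly jointly strongly connected.

Under Assumption 1, the unique Nash equilibrium $z^*$ is the zero of $F$, and the best-response map $B_i(z)=\arg\min_xJ_i(x,z_{-i})$ is well defined. We call the Lipschitz constant of $B$ the *coupling* of the game.

Agent $i$ keeps an estimate $\mathbf z^i\in\mathbb R^N$ whose $i$th entry is its own decision. The first rule of [1], with gain $\alpha>0$, is
$$\dot{\mathbf z}^i=-\alpha\sum_ja_{ij}(t)(\mathbf z^i-\mathbf z^j)-e_iF_i(\mathbf z^i). \tag{2}$$
The second adds the imbalance compensator:
$$\begin{aligned}\dot{\mathbf z}^i&=-\alpha\,\xi^i_i\sum_ja_{ij}(t)(\mathbf z^i-\mathbf z^j)-e_iF_i(\mathbf z^i),\\ \dot{\boldsymbol\xi}^i&=-\sum_ja_{ij}(t)(\boldsymbol\xi^i-\boldsymbol\xi^j),\qquad \boldsymbol\xi^i(0)=e_i.\end{aligned} \tag{3}$$
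The error is $d(t)=\max_i\|\mathbf z^i(t)-z^*\|$. In all proofs we translate $z^*$ to the origin.

**Definition 1.** The *critical coupling* $\varepsilon_N^*$ is the supremum of all $\varepsilon$ with the following property: for every $N$-player game with coupling at most $\varepsilon$ and every network, subject to Assumptions 1 and 2, some gain makes $d(t)\to0$ along all trajectories of (2). The *critical condition number* $\kappa_N^*$ is defined in the same way with $l/\mu$ in place of the coupling.

The gain may depend on both the game and the network. Our goal is to determine the orders of $\varepsilon_N^*$ and $\kappa_N^*-1$.

## 4 Main result

We first prove convergence for weakly coupled games, and then show that a constant multiple of that coupling can defeat every gain.

### 4.1 Weakly coupled games

Different coordinates of an estimate were last refreshed at different times. The following operator describes this effect, with time running backward.

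A *marking* is an adapted sequence of sets $S_s\subseteq\mathcal N$, $s\ge1$, equal to $\mathcal N$ for all large $s$. Let $\sigma_k(s)=\min\{r>s:k\in S_r\}$. For a process $f$, define the process $\Pi f$ by
$$(\Pi f)_k(s)=\mathbb E[f_k(\sigma_k(s))\mid\mathcal F_s],\qquad s\ge0.$$
Let $\operatorname{ch}(g)$ be the number of integers $s$ with $g(s)\ne g(s-1)$.

**Lemma 1.** If a process satisfies $\|g\|\le\lambda$ everywhere, then $\|\Pi g\|\le\sqrt N\lambda$ everywhere and
$$V(\Pi g)^2\le24\lambda^2\,\mathbb E\operatorname{ch}(g).$$

**Proof.** Each coordinate of $\Pi g$ is bounded by $\lambda$, which gives the first claim.

Call a maximal interval on which $g$ is constant a *run*. At most $\operatorname{ch}(g)$ runs carry a nonzero value. Fix $k$, and let $r_1<\dots<r_R$ be the times at which $k$ is marked for the first time in the current run. Put $r_0=0$ and $r_m=\infty$ for $m>R$. These are stopping times.

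Let $y_m=g_k(r_m)$ for $1\le m\le R$ and $y_m=0$ otherwise, and put $\Sigma_k=\mathbb E\sum_my_m^2$. Each run contributes at most once for each $k$, so
$$\sum_k\Sigma_k\le\lambda^2\,\mathbb E\operatorname{ch}(g). \tag{4}$$

For $s\ge0$, write $Y(s)=g_k(\sigma_k(s))$ and $W(s)=\mathbb E[Y(s)\mid\mathcal F_s]$. Then $Y(s)=y_{\nu(s)}$, where $\nu(s)=\max\{m:r_m\le\sigma_k(s)\}$ is nondecreasing. On the $\mathcal F_s$-measurable event $\{r_m\le s<r_{m+1}\}$ we have $\nu(s)\in\{m,m+1\}$. On this event, therefore, $|W(s)|\le y_m^*+y_{m+1}^*$, where $y_m^*=\sup_s\mathbb E[\,|y_m|\mid\mathcal F_s]$. With $h_m=y_{m-1}^*+y_m^*+y_{m+1}^*$, Doob's inequality yields
$$|W(s)|\le h_{\nu(s)},\qquad \mathbb E\sum_mh_m^2\le36\Sigma_k.$$

Take stopping times $0\le\rho_0\le\dots\le\rho_M$, and let a subscript $i$ denote evaluation at $\rho_i$. By appending a large time we may assume $W_M=0$. Since $W_i=\mathbb E[Y_i\mid\mathcal F_{\rho_i}]$,
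$$\mathbb E\Big[W_0^2+\sum_i(W_{i+1}-W_i)^2\Big]=2\mathbb E\sum_iW_i(W_i-W_{i+1})=2\mathbb E\sum_iW_i(y_{\nu_i}-y_{\nu_{i+1}}).$$
Only indices with $\nu_i<\nu_{i+1}$ contribute to the last sum. Among these indices the values $\nu_i$ are distinct, and so are the values $\nu_{i+1}$. By Cauchy–Schwarz, the right side is at most $2\cdot6\sqrt{\Sigma_k}\cdot2\sqrt{\Sigma_k}=24\Sigma_k$.

A stopping time that takes a negative value is constant, and $\Pi g$ vanishes there. The term $W_0^2$ thus accounts for any negative stopping times. Summing over $k$ and using (4) completes the proof. ∎

The next lemma is where the logarithm enters.

**Lemma 2.** For every marking and every process $f$,
$$[\Pi f]\le\frac{160}{\theta}[f].$$
If a process $g$ is supported at one fixed time and $\|g\|\le b$, then $[\Pi g]\le12b$.

**Proof.** Normalize $[f]=1$, and let $f$ vanish after time $n$. For $\eta>0$, define a process $f^\eta$ that vanishes outside $[0,n]$ as follows. For $0\le s\le n$, set $f^\eta(s)=f(s)$ if $\|f(s)-f^\eta(s-1)\|>\eta$, and $f^\eta(s)=f^\eta(s-1)$ otherwise.

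The update times are stopping times. Starting from time $-1$, consecutive ones are separated by increments of $f$ larger than $\eta$. The return to zero after time $n$ adds a change only if there was an update. Hence
$$\|f-f^\eta\|\le\eta,\qquad \mathbb E\operatorname{ch}(f^\eta)\le2\mathsf n_\eta(f)\le2\eta^{-q}.$$
Moreover, $f^\eta=0$ for large $\eta$.

Given $\lambda>0$, put $\eta_j=2^j\lambda/(4\sqrt N)$ and $g_j=f^{\eta_j}-f^{\eta_{j+1}}$ for $j\ge0$. Then $\|g_j\|\le3\eta_j$ and $\mathbb E\operatorname{ch}(g_j)\le\frac52\eta_j^{-q}$. Lemma 1 gives $V(\Pi g_j)\le24\eta_j^{-\theta}$. Since $1-2^{-\theta}\ge\theta/2$,
$$V(\Pi f^{\eta_0})\le\sum_{j\ge0}V(\Pi g_j)\le\frac{48}{\theta}\eta_0^{-\theta}.$$
Lemma 1 also gives $\|\Pi f-\Pi f^{\eta_0}\|\le\lambda/4$. By (P1),
$$\lambda^q\mathsf n_\lambda(\Pi f)\le\lambda^q\mathsf n_{\lambda/2}(\Pi f^{\eta_0})\le\Big(\frac{96}\theta\Big)^2(16N)^\theta=e\Big(\frac{96}\theta\Big)^2.$$
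The first claim follows because $q\ge2$ and $96\sqrt e<160$.

For the second, $\operatorname{ch}(g)\le2$. Thus $V(\Pi g)^2\le48b^2$, and no increment of $\Pi g$ exceeds $2\sqrt Nb$. Therefore $[\Pi g]^q\le48(4N)^\theta b^q\le48e\,b^q\le(12b)^q$. ∎

For a map $T:\mathbb R^N\to\mathbb R^N$, let $U_k(z)$ be the vector obtained from $z$ by replacing $z_k$ with $T_k(z)$. Consider the recursion
$$\mathbf z^i(m+1)=\sum_jw_{ij}(m)\mathbf z^j(m)+\gamma_i(m)U_i(\mathbf z^i(m)), \tag{5}$$
where $w_{ij},\gamma_i\ge0$ and $\sum_jw_{ij}+\gamma_i=1$. Put $d(m)=\max_i\|\mathbf z^i(m)\|$ and
$$W^k(m)=[w_{ij}(m)]+\sum_{i\ne k}\gamma_i(m)e_ie_i^\top.$$

**Lemma 3.** Let $T$ be $\underline\varepsilon_N$-Lipschitz with $T(0)=0$. Then $d(m)\le23\,d(0)$ for all $m$.

Suppose also that $0=m_0<m_1<\cdots$ are such that, for all $k$ and $r$, every row sum of $W^k(m_{r+1}-1)\cdots W^k(m_r)$ is at most $1/(68\sqrt N)$. Then $d(m)\le23\cdot2^{-r}d(0)$ for $m\ge m_r$.

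**Proof.** Fix $(i,m)$ and run a random walk from $X_0=i$ for $m$ steps. Given $X_s=j$, it moves to $j'$ with $S_{s+1}=\emptyset$ with probability $w_{jj'}(m-s-1)$. With the remaining probability $\gamma_j(m-s-1)$, it stays at $j$ and $S_{s+1}=\{j\}$. Let the walk and its marks generate the filtration, and put $Z(s)=\mathbf z^{X_s}(m-s)$. Recursion (5) says that
$$Z_k(s)=\mathbb E\big[1_{\{k\in S_{s+1}\}}T_k(Z(s+1))+1_{\{k\notin S_{s+1}\}}Z_k(s+1)\,\big|\,\mathcal F_s\big].$$

For $0\le n\le m$, put $Z^n=Z1_{[0,n]}$. Let $\Pi_n$ use the marks $S_s$ up to time $n$ and $\mathcal N$ afterwards. Backward induction from $s=n$ gives
$$Z^n=\Pi_nT(Z^n)+\Pi_n\big(Z(n)1_{\{n+1\}}\big). \tag{6}$$
Taking $n=m$ and applying Lemma 2, (P2) and (P4), we get
$$[Z^m]\le\sqrt2\big(0.16[Z^m]+12d(0)\big)\le\tfrac14[Z^m]+17d(0).$$
Hence $\|\mathbf z^i(m)\|=\|Z(0)\|\le[Z^m]\le23d(0)$.

For the second claim, let $u_r$ be the supremum of $[Z^{m-m_r}]$ over all starting pairs $(i,m)$ with $m\ge m_r$. Then $u_0\le23d(0)$, and $d(m)\le u_r$ for $m\ge m_r$.

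Take $m\ge m_{r+1}$, and set $n=m-m_r$ and $n'=m-m_{r+1}$. Multiply (6) by $1_{[0,n']}$. By the tower property, its last term becomes $\Pi_{n'}(v1_{\{n'+1\}})$, where
$$v_k=\mathbb E\big[Z_k(n)1_{\{k\text{ is not marked in }(n',n]\}}\,\big|\,\mathcal F_{n'}\big].$$
The conditional probability of this event is one of the row sums in the hypothesis. Thus $\|v\|\le d(m_r)/68\le u_r/68$. Using (P3) for the first term of (6), we obtain
$$u_{r+1}\le\tfrac14u_r+\tfrac{17}{68}u_r=\tfrac12u_r.$$
This proves the claim. ∎

We can now state the first main result.

**Theorem 1.** Suppose Assumption 1 holds, and either the coupling is at most $\underline\varepsilon_N$ or $l/\mu\le\sqrt{1+\underline\varepsilon_N^2}$. Then, for every network and every $\alpha>0$, all trajectories of (2) and (3) satisfy $d(t)\le23\,d(0)$. If Assumption 2 also holds, there is $\Delta>0$, independent of the initial estimates, such that
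$$d(t)\le23\cdot2^{-\lfloor t/\Delta\rfloor}d(0).$$

**Proof.** In the first case, take $T=B$. Since $F_i$ vanishes at a best response and $\partial F_i/\partial z_i\in[\mu,l]$, we have
$$F_i(z)=c_i(z)(z_i-T_i(z))$$
with $c_i$ continuous and $\mu\le c_i\le l$. In the second case, take $T(z)=z-\mu l^{-2}F(z)$. The same identity holds with $c_i=l^2/\mu$, and $T$ is $\sqrt{1-\mu^2/l^2}$-Lipschitz. In both cases, $T$ satisfies the hypothesis of Lemma 3.

Fix a trajectory of (2) and write $c_i(t)=c_i(\mathbf z^i(t))$. The trajectory solves
$$\dot{\mathbf z}^i=\alpha\sum_ja_{ij}(t)(\mathbf z^j-\mathbf z^i)+c_i(t)\big(U_i(\mathbf z^i)-\mathbf z^i\big).$$
For a small step $h$, set
$$w_{ij}(m)=\alpha\int_{mh}^{(m+1)h}a_{ij}\quad(j\ne i),\qquad\gamma_i(m)=\int_{mh}^{(m+1)h}c_i,$$
and choose $w_{ii}(m)$ to make the weights sum to one. Then (5) is the Euler scheme with averaged coefficients. Its error on any interval of given length is $O(h)$, because the vector field is Lipschitz in the state uniformly in time. Lemma 3 gives $d(t)\le23d(0)$ in the limit $h\to0$.

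Now impose Assumption 2. The matrices $W^k(m)$ form the same Euler scheme for the positive linear system
$$\dot p=-\big(\alpha L(t)+c_k(t)e_ke_k^\top\big)p.$$
Let $p(t_0)=\mathbf 1$. Then $v=\mathbf 1-p$ has entries in $[0,1]$ and satisfies $\dot v=-\alpha Lv+c_k(1-v_k)e_k$. In particular, $\dot v_k\ge\mu-(D+\mu)v_k$, so $v_k(t_0+1)\ge\beta_0$ for a constant $\beta_0>0$. By (1), all entries of $p(t_0+1+NT_0)$ are at most $1-\beta\beta_0$.

Iterating, we find $\Delta$, independent of $k$, $t_0$ and the trajectory, such that all entries of $p(t_0+\Delta)$ are at most $1/(100\sqrt N)$. For $h=\Delta/M$ with $M$ large, Lemma 3 applies with $m_r=rM$. Letting $M\to\infty$ proves the assertion for (2).

Finally, (3) is rule (2) on the network with weights $\xi_i^i(t)a_{ij}(t)$. Here $\xi^i_j(t)=\Psi_{ij}(t,0)\in[0,1]$, with $\Psi$ taken at gain one. Under Assumption 2, the bounds of Section 2.2 keep $\xi_i^i$ away from zero. The new network then satisfies Assumption 2 as well. ∎

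**Remark 1.** Recursion (5) includes the iteration $z\leftarrow U_k(z)$ in any order: agent $k$ applies $U_k$, and then everyone copies agent $k$. Thus, for an $\underline\varepsilon_N$-Lipschitz map, the error after $r$ sweeps is at most $23\cdot2^{-r}$ times the initial error. A sweep may be arbitrarily long and repeat coordinates arbitrarily often, provided it contains each of them.

### 4.2 Games for which every gain fails

We now consider quadratic games satisfying Assumption 1, so that $F(z)=Az$. Put $P_i=e_ie_i^\top A$. The best response of agent $i$ is the projection $U_i=I-P_i/A_{ii}$.

Let $\mathcal G_k$ be the complete digraph with $a_{ik}=1$ for $i\ne k$ and all other off-diagonal weights equal to $\delta$. A long stay on this digraph reproduces one best response, whatever the gain.

**Lemma 4.** For every $\eta>0$ there are $\tau_0>0$ and $\delta\in(0,1)$ with the following property. Let $\alpha>0$, let agent $i$ use a constant gain $\alpha_i\in[\alpha,2\alpha]$ in (2), and let $\tau_0\le\min\{1,\alpha\}\tau\le2\tau_0$. Then the transition matrix on $\mathcal G_k$ over time $\tau$ is within $\eta$ of
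$$M_k:\ \mathbf z\mapsto(Q_iU_k\mathbf z^k)_{i\in\mathcal N},\qquad Q_i=I-\frac{P_i}{\alpha_i+A_{ii}}.$$

**Proof.** Below, $K$ denotes constants that depend only on $A$. First let $\delta=0$. Then $\mathbf z^k(t)=e^{-P_kt}\mathbf z^k(0)$ and, for $i\ne k$,
$$\mathbf z^i(t)=e^{-\alpha_it}e^{-P_it}\mathbf z^i(0)+\int_0^t\alpha_ie^{-\alpha_is}e^{-P_is}\mathbf z^k(t-s)\,ds.$$
We have
$$e^{-P_it}=U_i+e^{-A_{ii}t}(I-U_i),\qquad\int_0^\infty\alpha_ie^{-\alpha_is}e^{-P_is}ds=Q_i,\qquad Q_kU_k=U_k.$$
Hence the transition matrices are bounded by $K$, and the one at time $\tau$ is within $K(e^{-\alpha\tau/2}+e^{-\mu\tau/2})$ of $M_k$. Choose $\tau_0$ to make this at most $\eta/2$.

It remains to show that a positive $\delta$ changes the transition matrix by $O(\delta)$, uniformly in the gains. If $\alpha\le1$, the system matrix changes by at most $K\alpha\delta$ and $\tau\le2\tau_0/\alpha$, so Gronwall's inequality suffices.

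If $\alpha>1$, let $L_\delta$ be the Laplacian of $\mathcal G_k$ with row $i$ multiplied by $\alpha_i$. Then $(L_0-L_\delta)\mathbf 1=0$ and $\|e^{-L_0s}-\mathbf 1e_k^\top\|\le Ke^{-\alpha s}$. Consequently, for all $t\ge0$,
$$\|e^{-L_\delta t}-e^{-L_0t}\|=\Big\|\int_0^te^{-L_\delta(t-s)}(L_0-L_\delta)e^{-L_0s}ds\Big\|\le K\delta.$$
Treat the gradient term as a perturbation of these two bounded semigroups. Since now $\tau\le2\tau_0$, Gronwall's inequality again gives $O(\delta)$. ∎

Since $U_iQ_i=U_i$, these maps compose as
$$M_{k_m}\cdots M_{k_1}\mathbf z=(Q_iU_{k_m}\cdots U_{k_1}\mathbf z^{k_1})_{i\in\mathcal N}. \tag{7}$$
Call a gain *uniformly stabilizing* if one constant $C$ gives $d(t)\le Cd(0)$ for (2) on all networks that satisfy Assumption 2 and have weights at most one. The next theorem transfers the standard norm criterion for asynchronous linear systems [10] to rule (2).

**Theorem 2.** For a quadratic game satisfying Assumption 1, the following are equivalent:

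1. Some gain is uniformly stabilizing.
2. Every gain is uniformly stabilizing.
3. There is a norm on $\mathbb R^N$ that no best response $U_k$ increases.

**Proof.** Suppose 1 holds. Letting $\eta\to0$ in Lemma 4 shows that the products (7) are uniformly bounded. By considering block $k_m$, we see that the semigroup generated by $I,U_1,\dots,U_N$ is bounded. The supremum of $\|Uz\|$ over this semigroup is a norm as in 3.

Given such a norm, its maximum over the agents cannot increase in (5), by convexity. The Euler approximation used for Theorem 1 gives 2. Clearly 2 implies 1. ∎

When cyclic best response is unstable, a single network defeats all gains at once.

**Lemma 5.** Suppose $G=U_N\cdots U_1$ has spectral radius greater than one. Then there is a network that switches among $N+1$ complete digraphs, with a positive dwell time, on which the following holds. For every $\alpha>0$, the trajectories of both (2) and (3) are unbounded for almost all initial estimates.

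**Proof.** By (7), $M_N\cdots M_1$ is the map $\mathbf z\mapsto G\mathbf z^1$ followed by $v\mapsto(Q_iv)_i$. Composing these two maps in the other order gives $GQ_1=G$. Thus $\operatorname{spr}(M_N\cdots M_1)=\operatorname{spr}G$.

A *round* consists of $\mathcal G_1,\dots,\mathcal G_N$, each used for time $\tau$. The matrices $M_k$ are bounded uniformly in the gains, and the spectral radius is uniformly continuous on bounded sets. We can therefore fix $\tau_0$ and $\delta$ so that the transition matrix of a round has spectral radius greater than one whenever the gains and $\tau$ are as in Lemma 4.

On $[0,1]$, use the complete graph with unit weights. Then run consecutive phases $n=1,2,\dots$, starting at times $1=t_1<t_2<\cdots$. Phase $n$ consists of $\lceil nt_n\rceil$ rounds with $\tau=2^{j_n}\tau_0$, where the sequence $(j_n)$ takes each nonnegative integer value infinitely often.

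For $t\ge1$ we have $|\xi_i^i(t)-1/N|\le e^{-N}\le1/(3N)$. By (1), each $\xi_i^i(t)$ converges. In either rule, the agents' gains thus converge to positive limits within a factor two of each other. Choose $j$ such that $\tau=2^j\tau_0$ is admissible in Lemma 4 for these limits. In the phases with $j_n=j$, the round matrices converge to a matrix $M$ with $\operatorname{spr}M>1$.

Split the state as $x_u+x_s$, where $x_u$ lies in the spectral subspace of the eigenvalues of $M$ with largest modulus and $x_s$ lies in the complementary one. In suitable norms, $|Mx_u|\ge r_1|x_u|$ and $|Mx_s|\le r_2|x_s|$ with $r_1>r_2>1$. Every matrix close enough to $M$ preserves the cone $|x_s|\le|x_u|$ and multiplies $|x_u|$ there by at least $r_2$. Each sufficiently late phase with $j_n=j$ therefore has a transition matrix of norm at least $c\,r_2^{nt_n}$, with $c>0$ fixed.

The transition matrix on $[0,t_n]$ has an inverse of norm at most $e^{K_\alpha t_n}$, where $K_\alpha$ bounds the system matrix. So the transition matrix on $[0,t_{n+1}]$ has norm at least $c\,r_2^{nt_n}e^{-K_\alpha t_n}$, which tends to infinity along these phases. The initial states with bounded trajectories consequently form a proper subspace. ∎

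It remains to find a weakly coupled game to which Lemma 5 applies.

**Theorem 3.** Let $N\ge400$ and
$$\bar\varepsilon_N=\frac{\pi}{\ln N-\ln\ln N-4}.$$
There is a quadratic game satisfying Assumption 1, with coupling at most $\bar\varepsilon_N$ and $l/\mu\le\sqrt{1+\bar\varepsilon_N^2}$, for which the conclusion of Lemma 5 holds. Consequently,
$$\varepsilon_N^*=\Theta\Big(\frac1{\log N}\Big),\qquad\kappa_N^*=1+\Theta\Big(\frac1{\log^2N}\Big).$$

**Proof.** Write $\varepsilon=\bar\varepsilon_N$. Let $H$ be the circulant matrix with zero diagonal and
$$H_{k,k-m}=b_m=\frac\varepsilon N\cot\frac{\pi m}N,\qquad1\le m<N,$$
with indices modulo $N$. It is skew-symmetric. The classical identity
$$\sum_{m=1}^{N-1}\cot\frac{\pi m}N\sin\frac{2\pi jm}N=N-2j,\qquad1\le j<N,$$
shows that its eigenvalues have modulus at most $\varepsilon$. Hence $\|H\|\le\varepsilon$.

Take $J_i(z)=\frac12z_i^2-z_i(Hz)_i$. Then $B(z)=Hz$ and $A=I-H$, so we may use $\mu=1$ and $l=\sqrt{1+\varepsilon^2}$.

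The successive values produced by cyclic best response obey $x_t=\sum_{m=1}^{N-1}b_mx_{t-m}$. Put $\varphi(w)=\sum_mb_mw^m$. If $\varphi(w)=1$ for some $w\in(0,1)$, then $x_t=w^{-t}$ solves this recurrence, and $G$ has the eigenvalue $w^{-N}>1$. Since $\varphi(0)=0$, it suffices to find a point of $(0,1)$ where $\varphi>1$.

Let $w=1-2\ln N/N$, so that $w^{N/2}\le1/N$. The inequality $\cot x\ge1/x-2/\pi$ on $(0,\pi/2]$ gives $b_m\ge\frac\varepsilon\pi(\frac1m-\frac2N)$ for $m\le N/2$. Also, $|b_m|\le\varepsilon/\pi$ for every $m$, and $\sum_{m>N/2}w^m/m\le1/(N\ln N)\le1$. Hence
$$\varphi(w)\ge\frac\varepsilon\pi\Big(\sum_{m\le N/2}\frac{w^m}m-\frac32\Big)\ge\frac\varepsilon\pi\Big(\ln\frac N{2\ln N}-\frac52\Big)>1.$$
Lemma 5 now gives the upper bounds on $\varepsilon_N^*$ and $\kappa_N^*$, and Theorem 1 gives the lower bounds. ∎

**Remark 2.** The same orders hold if Definition 1 uses rule (3), or requires convergence for every gain. By contrast, a large gain handles every condition number on a fixed digraph [1] and on switching balanced digraphs [4]. Theorem 3 concerns rules (2) and (3), and does not exclude other distributed algorithms.

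## 5 Examples

*Two players.* Let $J_1=\frac12z_1^2-bz_1z_2$ and $J_2=\frac12z_2^2+bz_1z_2$. This game is strongly monotone for every $b$. If $|b|\le1$, the maximum norm satisfies condition 3 of Theorem 2. If $|b|>1$, then $G$ has the eigenvalue $-b^2$, and Lemma 5 gives a network on which every gain fails.

*A Cournot game.* The eight-player example of [1] has $A=I+\mathbf 1\mathbf 1^\top$ and coupling $7/2$. Best responses do not increase the norm $(z^\top Az)^{1/2}$, so every gain is uniformly stabilizing. Individual games can thus remain stable far above the worst-case threshold.

*Dense competitive interactions.* For $N=2^n$, take a skew-Hadamard matrix $I+S$, so that $S^\top=-S$ and $SS^\top=(N-1)I$. Use the costs in the proof of Theorem 3 with $H=\underline\varepsilon_NS/\sqrt{N-1}$. This game has no weighted potential, because $H_{ij}H_{ji}<0$ for $i\ne j$.

The matrix $[|H_{ij}|]$ has spectral radius $\underline\varepsilon_N\sqrt{N-1}$, which tends to infinity. For large $N$, no diagonal scaling makes the game diagonally dominant, and asynchronous best response with delays can diverge [8]. Nevertheless, Theorem 1 gives exponential convergence of (2) and (3) for every gain under Assumption 2.

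## 6 Conclusion

Over switching unbalanced digraphs, consensus-based gradient play tolerates a coupling of order exactly $1/\log N$, and neither the proportional gain nor the imbalance compensator changes this order. We have not optimized the constant in Theorem 1, and it overtakes the bound $1/\sqrt{N-1}$ only for very large $N$. It remains open whether $\varepsilon_N^*\ln N$ converges, and how large a non-potential perturbation a strongly coupled potential game can tolerate.
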